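\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\rk}{\operatorname{rk}}

\title{The Minimum Repairs of an Instance of\\ the Super-Stable Matching Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An instance of the stable matching problem with ties need not have a
super-stable matching. Kamiyama proved that a minimum set of hospitals whose
deletion restores existence can be found in polynomial time.
We ask what the set of all optimal solutions looks like.
Call such a set, together with a super-stable matching in the remaining
instance, a minimum repair. Order the minimum repairs by the preferences of the
doctors, identifying those between which all doctors are indifferent.
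We prove that the resulting posets are exactly the finite meet-semilattices.
Every $N$-element meet-semilattice arises, without any identification, from an
instance with $O(N^{3/2})$ agents in which only hospitals have ties and all ties
have size two. For realizations without identification, this number of agents is
optimal in the worst case up to a constant factor.
Moreover, every non-empty finite family of sets of the same finite size is the family of
minimum deletion sets of some instance.
Deciding whether some minimum deletion set avoids $p$ given hospitals is
W[P]-complete with parameter $p$.
Nevertheless, all the minimum deletion sets can be listed in incremental
quasi-polynomial time.
\end{abstract}

\section{Introduction}

This paper concerns the stable matching problem of Gale and
Shapley~\cite{GS62}, in its one-to-one version with ties.
A matching between doctors and hospitals is super-stable if no doctor and hospital
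that are not matched to each other like each other at least as much as their partners.
Such a matching may fail to exist, and its existence is decidable in polynomial
time~\cite{Irving94,Manlove99}.
Kamiyama~\cite{Kamiyama24} proposed repairing an instance by deleting agents.
He proved that the algorithm of \cite{Irving94,Manlove99} already determines a
minimum set of hospitals whose deletion leaves an instance with a super-stable
matching.

This minimum set is not unique in general, and the choice matters to the agents:
it decides which hospitals are closed and which partners the doctors can obtain.
We therefore ask for the structure of the set of all \emph{minimum repairs},
that is, pairs consisting of a minimum deletion set and a super-stable matching in
the remaining instance. To our knowledge, this question has not been considered.

If nothing has to be deleted, then the answer is classical.
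Stable matchings under strict preferences form a distributive
lattice (a result of Conway, see \cite{Knuth76}), and so do super-stable
matchings~\cite{Spieker95,Manlove02}.
Conversely, Blair~\cite{Blair84} proved that every finite distributive lattice
occurs. The closest result to ours is due to En and Faenza~\cite{EF25}.
They realized every $N$-element lattice by the stable matchings of a many-to-many
market with path-independent choice functions and $O(N^4)$ agents
(see also \cite{Complete26} for complete lattices and stable systems).
In our setting there are no choice functions to design, since every agent
has one preference list and at most one partner.
Repairs are also related to envy-free and fair matchings~\cite{WR18,KK24}, and to
matchings with closures, in which only specified hospitals can be closed.
For strong stability, the existence problem with closures is
NP-complete~\cite{KamiyamaClosures}.

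We obtain the following results.
First, up to indifference of the doctors, the minimum repairs form a
meet-semilattice (see Section~\ref{section:order}).
This adapts a standard argument for stable and envy-free matchings.
Our main result is the converse, with the optimal size of the instance.
Every meet-semilattice with $N$ elements is realized by an instance with
$O(N^{3/2})$ agents in which the doctors have strict preferences and all ties have size two.
For infinitely many $N$, some $N$-element lattice needs $\Omega(N^{3/2})$ doctors
and $\Omega(N)$ deleted hospitals in every instance that has exactly one minimum repair
for each element (see Section~\ref{section:realize}).
Next, the minimum deletion sets obey no restriction other than having the same
size (see Section~\ref{section:family}).
In particular, they need not be the bases of a matroid.
Finally, we consider algorithms (see Section~\ref{section:algorithm}).
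For an instance with $n$ agents, whether $p$ given hospitals can all be kept is decidable in
time $n^{p+O(1)}$, and this problem is W[P]-complete with parameter $p$.
From any $t$ minimum deletion sets, we can find another one or conclude that there is none in
time $n^{O(\log (t+2))}$.
Our construction also shows that Kamiyama's one-sided problem is P-complete.

\section{Preliminaries}

We mostly use the notation of \cite{Kamiyama24}, and write $[t]:=\{1,\dots,t\}$.
An instance is a finite simple bipartite graph $G=(V,E)$, whose color classes are
the set $D$ of \emph{doctors} and the set $H$ of \emph{hospitals}, together with preferences.
Put $n:=|V|$.
For $F\subseteq E$ and $v\in V$, let $F(v)$ be the set of edges in $F$ incident to $v$.
Let $D[F]$ and $H[F]$ be the sets of doctors and hospitals covered by $F$.
The preference $\succsim_v$ of a vertex $v$ is a complete transitive relation on
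$E(v)\cup\{\emptyset\}$. Its strict part is $\succ_v$, and $e\succ_v\emptyset$ for every $e \in E(v)$.
We call an instance \emph{paired} if every doctor has a strict preference and the list
of every hospital is a sequence of ties of size two.

For a matching $\mu$, we regard $\mu(v)$ as an element of $E(v)\cup\{\emptyset\}$.
An edge $e=(d,h)\notin\mu$ \emph{blocks} $\mu$ if $e\succsim_d\mu(d)$ and
$e\succsim_h\mu(h)$. A matching is \emph{super-stable} in a graph if no edge of that graph blocks it.
A \emph{repair} is a pair $(X,\mu)$ such that $X\subseteq H$ and $\mu$ is a super-stable
matching in the subgraph induced by $V\setminus X$.
Let $\mathcal{F}_H$ be the family of sets $X$ occurring in repairs. It contains $H$. Define
\[
\kappa:=\min\{|X| \mid X\in\mathcal{F}_H\}.
\]
A repair $(X,\mu)$ with $|X|=\kappa$ is a \emph{minimum repair}, and then $X$ is a
\emph{minimum deletion set}.

For minimum repairs, write $(X,\mu)\le(Y,\sigma)$ if $\mu(d)\succsim_d\sigma(d)$
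for every $d\in D$. Thus, smaller repairs are better for the doctors.
Two minimum repairs are \emph{equivalent} if this relation holds in both directions.
An instance \emph{realizes} a poset $L$ if no two distinct minimum repairs are
equivalent and the poset of minimum repairs is isomorphic to $L$.

A \emph{semilattice} means a non-empty finite poset in which any two elements $a,b$ have a greatest
lower bound $a\wedge b$. It has a least element $0$, and any two elements $a,b$ with a common
upper bound have a least upper bound $a\vee b$.

The computational problems in this paper are as follows. In each of them, the input contains
an instance and a non-negative integer $q$.
\begin{description}
\item[Problem~A.]
Decide whether $\kappa\le q$. (This is Problem~1 of \cite{Kamiyama24}.)
\item[Problem~B.]
Given disjoint sets $Y,Z\subseteq H$, decide whether some $X\in\mathcal{F}_H$ satisfies
$|X|\le q$ and $Y\subseteq X\subseteq H\setminus Z$.
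\item[Problem~C.]
List all the sets $X\in\mathcal{F}_H$ with $|X|\le q$.
\end{description}

\section{Ordering the Minimum Repairs}
\label{section:order}

This section describes the minimum repairs by the ranks that the doctors receive.

For $d\in D$ and $e\in E(d)\cup\{\emptyset\}$, let $\rk_d(e)$ be the number of indifference
classes that $d$ strictly prefers to $e$.
A \emph{rank vector} is an integer vector $\rho$ on $D$ with $0\le\rho(d)\le\rk_d(\emptyset)$.
Inequalities, minima, and maxima of vectors are taken coordinatewise.
A matching $\mu$ has the rank vector $\rho_\mu$ given by $\rho_\mu(d):=\rk_d(\mu(d))$.
For a rank vector $\rho$, define
\begin{align*}
A(\rho)&:=\{e=(d,h)\in E\mid \rk_d(e)\le\rho(d)\}, &
\Gamma(\rho)&:=H[A(\rho)],\\
\Delta(\rho)&:=\{d\in D\mid\rho(d)<\rk_d(\emptyset)\}, &
c(\rho)&:=|\Gamma(\rho)|-|\Delta(\rho)|.
\end{align*}
Let $Q(\rho)$ be the set of edges $e=(d,h)$ such that $\rk_d(e)=\rho(d)$ and $h$ strictly
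prefers $e$ to every other edge in $A(\rho)\cap E(h)$.
Put $Q_d(\rho):=Q(\rho)\cap E(d)$. The definitions give the following properties.
\begin{description}
\item[(Q1)] $Q(\rho)$ contains at most one edge at each hospital.
\item[(Q2)] If $\rho\le\rho'$ and $\rho(d)=\rho'(d)$, then $Q_d(\rho')\subseteq Q_d(\rho)$.
\item[(Q3)] If $\rho\le\rho'$, then $\Gamma(\rho)\subseteq\Gamma(\rho')$ and
$\Delta(\rho)\supseteq\Delta(\rho')$, and hence $c(\rho)\le c(\rho')$.
\end{description}

\begin{lemma}\label{lemma:repair}
Let $\mu$ be a matching in $G$, and let $X\subseteq H\setminus H[\mu]$.
Then $(X,\mu)$ is a repair if and only if $\mu\subseteq Q(\rho_\mu)$ and
$\Gamma(\rho_\mu)\setminus H[\mu]\subseteq X$.
\end{lemma}
\begin{proof}
An edge $e=(d,h)\notin\mu$ blocks $\mu$ exactly when $e\in A(\rho_\mu)$ and $e\succsim_h\mu(h)$.
A matched hospital $h$ has no such edge exactly when $\mu(h)\in Q(\rho_\mu)$.
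An unmatched hospital $h$ has no such edge exactly when $h\notin\Gamma(\rho_\mu)$.
\end{proof}

A doctor $d$ is \emph{stuck} at $\rho$ if $d\in\Delta(\rho)$ and $Q_d(\rho)=\emptyset$.
We call $\rho$ \emph{attainable} if no doctor is stuck at $\rho$.
Let $\mathcal{R}$ be the set of attainable vectors $\rho$ with $c(\rho)=\kappa$.

\begin{lemma}\label{lemma:vectors}
Every attainable vector $\rho$ satisfies $c(\rho)\ge\kappa$.
The minimum repairs are exactly the pairs $(\Gamma(\rho)\setminus H[\mu],\mu)$ such that
$\rho\in\mathcal{R}$ and $\mu$ consists of one edge in $Q_d(\rho)$ for each $d\in\Delta(\rho)$.
\end{lemma}
\begin{proof}
Let $\rho$ be attainable, and form $\mu$ by choosing one edge in $Q_d(\rho)$ for each
$d\in\Delta(\rho)$. By (Q1), $\mu$ is a matching, and $\rho_\mu=\rho$.
By Lemma~\ref{lemma:repair}, $(\Gamma(\rho)\setminus H[\mu],\mu)$ is a repair, and it deletes
$c(\rho)$ hospitals. Conversely, for any repair $(X,\mu)$, Lemma~\ref{lemma:repair} shows that
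$\mu\subseteq Q(\rho_\mu)$, so $\rho_\mu$ is attainable. It also shows that
$X$ contains the set $\Gamma(\rho_\mu)\setminus H[\mu]$ of size $c(\rho_\mu)$.
\end{proof}

Thus, the poset of equivalence classes of minimum repairs is isomorphic to $(\mathcal{R},\le)$.
Furthermore, no two distinct minimum repairs are equivalent if and only if $|Q_d(\rho)|=1$
for all $\rho\in\mathcal{R}$ and $d\in\Delta(\rho)$.
This always holds when the doctors have strict preferences.

\begin{theorem}\label{theorem:semilattice}
For all $\alpha,\beta\in\mathcal{R}$, the following statements hold.
\begin{description}
\item[(i)] $\min\{\alpha,\beta\}\in\mathcal{R}$. Hence the equivalence classes of minimum
repairs form a semilattice.
\item[(ii)] $\Gamma(\alpha)=\Gamma(\beta)$ and $\Delta(\alpha)=\Delta(\beta)$.
Hence all the minimum repairs match the same doctors.
\item[(iii)] At most $2\kappa$ doctors are stuck at $\max\{\alpha,\beta\}$.
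\end{description}
\end{theorem}
\begin{proof}
By (Q2), $\gamma:=\min\{\alpha,\beta\}$ is attainable.
By Lemma~\ref{lemma:vectors} and (Q3), we have $\kappa\le c(\gamma)\le c(\alpha)=\kappa$.
This proves (i), and it forces $\Gamma(\gamma)=\Gamma(\alpha)$ and $\Delta(\gamma)=\Delta(\alpha)$.
The same holds for $\beta$, which proves (ii). Denote the two common sets by $\Gamma$ and $\Delta$.

For (iii), put $\rho:=\max\{\alpha,\beta\}$, so that $A(\rho)=A(\alpha)\cup A(\beta)$ and
$\Delta(\rho)=\Delta$.
Take minimum repairs $(X,\mu)$ and $(Y,\sigma)$ with $\rho_\mu=\alpha$ and $\rho_\sigma=\beta$.
For each $d\in\Delta$, choose an edge $e_d\in\{\mu(d),\sigma(d)\}$ of rank $\rho(d)$.
Let $F$ be the set of these $|\Delta|$ edges.

Consider a hospital $h\in\Gamma\setminus(X\cup Y)$. It is matched in both $\mu$ and $\sigma$.
We show that either $|F(h)|=2$, or $F(h)$ consists of one edge, which lies in $Q(\rho)$.
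If $\mu(h)=\sigma(h)$, then this edge lies in $F\cap Q(\rho)$.
Assume that $\mu(h)\ne\sigma(h)$.
If $\mu(h)\notin F$, then $\mu(h)\in A(\beta)$, and so $\sigma(h)\succ_h\mu(h)$.
Symmetrically, if $\sigma(h)\notin F$, then $\mu(h)\succ_h\sigma(h)$.
Hence $F$ contains at least one of the two edges.
If it contains only one, then $h$ strictly prefers that edge to the other, and therefore to
every other edge at $h$ in $A(\alpha)\cup A(\beta)$. So that edge lies in $Q(\rho)$.

Let $s$ be the number of hospitals $h\in\Gamma\setminus(X\cup Y)$ with $|F(h)|=2$, and let $t$ be the
number of edges in $F$ incident to $X\cup Y$. Since $|\Gamma\setminus X|=|\Delta|$, we have
\[
|\Delta|=|F|=|\Gamma\setminus(X\cup Y)|+s+t=|\Delta|-|Y\setminus X|+s+t.
\]
Thus, $s+t\le\kappa$. Every stuck doctor $d$ has $e_d\notin Q(\rho)$, so there are at most
$2s+t\le2\kappa$ stuck doctors.
\end{proof}

When $\kappa=0$, (ii) and (iii) imply that $\mathcal{R}$ is also closed under maxima.
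This recovers the distributive lattice of \cite{Spieker95,Manlove02}.

\section{Realizing Semilattices}
\label{section:realize}

Here we prove the converse of Theorem~\ref{theorem:semilattice}(i), and determine how many
agents it requires.

We use an intermediate object. A \emph{system} consists of the following data.
\begin{itemize}
\item A finite set $I$ of variables, where $i\in I$ has the values $0,1,\dots,r_i$.
A pair $(i,s)$ with $0\le s\le r_i$ is a \emph{position}.
\item A set of \emph{rules} $(i,s)\to(j,t)$ between positions with $i\ne j$.
We call $(j,t)$ the \emph{target} of the rule.
\item A partition of the positions into \emph{places}. In a place with at least two positions, each
position must be of the form $(i,r_i)$ and must not be a target.
\end{itemize}
A \emph{solution} is an assignment $z=(z_i)_{i\in I}$ of values satisfying two conditions.
\begin{description}
\item[(S1)] There is no rule $(i,s)\to(j,t)$ with $z_i\ge s$ and $z_j=t$.
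\item[(S2)] The positions $(i,z_i)$, $i\in I$, lie in distinct places.
\end{description}
Unless stated otherwise, all the places are singletons, and then (S2) is automatic.
Larger places are used only in Theorem~\ref{theorem:hardness}.

\begin{lemma}\label{lemma:system}
From a system, one can construct in logarithmic space a paired instance with $2|I|+2$ doctors and
two hospitals $P^1,P^2$ for each place $P$ such that the following statements hold.
\begin{description}
\item[(R1)] $\kappa\ge|H|-2|I|$, with equality if and only if the system has a solution.
\item[(R2)] If the system has a solution, then the instance realizes the set of solutions,
ordered coordinatewise. The minimum repair corresponding to $z$ keeps $P^1$ and $P^2$ if $P$
contains a position $(i,z_i)$, and deletes both otherwise.
\end{description}
\end{lemma}

The proof of Lemma~\ref{lemma:system} is postponed to Section~\ref{section:proof}.

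Let $L$ be a semilattice with $N$ elements. Define a family of chains by
\[
\mathcal{K}:=\bigl\{\{0,a,a'\}\ \big|\ a,a'\in L,\text{ and either }a'=a\text{ or }a'\text{ covers }a\bigr\}.
\]
For $K\in\mathcal{K}$ and $u\in L$, let $K[u]$ be the greatest element of $K$ that is at most $u$.
The system $\Sigma_L$ has one variable for each $K\in\mathcal{K}$, whose values are identified with
the elements of $K$ in increasing order.
For distinct $K,K'\in\mathcal{K}$, it has the rule $(K,x)\to(K',y)$ whenever there is no element $u\ge x$ of $L$
with $K'[u]=y$.

\begin{lemma}\label{lemma:chains}
The map $u\mapsto(K[u])_{K\in\mathcal{K}}$ is an isomorphism from $L$ onto the poset of solutions of $\Sigma_L$.
\end{lemma}
\begin{proof}
A rule $(K,x)\to(K',y)$ remains a rule if $x$ is increased within $K$.
Hence $z$ is a solution if and only if
\begin{equation}\label{eq:pairwise}
\text{for all $K,K'\in\mathcal{K}$, there is an element $u\ge z_K$ with $K'[u]=z_{K'}$.}
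\end{equation}
(For $K=K'$, we can take $u=z_K$.)
In particular, $(K[u])_{K}$ is a solution for every $u \in L$.
The map preserves the order. It also reflects the order: for $K=\{0,u\}$, the inequality
$K[u]\le K[u']$ implies $u\le u'$. It remains to prove surjectivity.

Let $z$ be a solution, and let $a$ be a maximal element of $\{z_K\mid K\in\mathcal{K}\}$.
Applying \eqref{eq:pairwise} to a variable with value $a$, we obtain
\begin{equation}\label{eq:above}
z_{K'}\ge K'[a]\quad\text{for every }K'\in\mathcal{K}.
\end{equation}
Assume that some variable has a value $b\not\le a$.
By \eqref{eq:above}, the variable $\{0,a\}$ has the value $a$.
So \eqref{eq:pairwise} gives a common upper bound of $b$ and $a$, and $a\vee b$ exists.
Since $a<a\vee b$, some element $a'\le a\vee b$ covers $a$. Put $K':=\{0,a,a'\}$.
By \eqref{eq:pairwise}, there is $u\ge b$ with $K'[u]=z_{K'}$.
By \eqref{eq:above}, $z_{K'}\ge a$, and so $u\ge a$.
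Therefore $u\ge a\vee b\ge a'$ and $z_{K'}=a'$. This contradicts the maximality of $a$.

Thus, for every $K$, we have $z_K\le a$, and hence $z_K\le K[a]$.
Together with \eqref{eq:above}, this gives $z_K=K[a]$.
\end{proof}

\begin{theorem}\label{theorem:upper}
Every semilattice with $N$ elements is realized by a paired instance with $O(N^{3/2})$ agents.
Consequently, a poset is isomorphic to the poset of equivalence classes of minimum repairs of
some instance if and only if it is a semilattice.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lemma:system} and \ref{lemma:chains}, $L$ is realized by a paired instance with at most
$8|\mathcal{K}|+2$ agents. We bound $|\mathcal{K}|$ by a standard count (cf.\ \cite{KL71}).
Let $m_a$ be the number of elements covering $a$.
If two distinct elements cover $a$, then $a$ is their meet.
Hence $\sum_a m_a(m_a-1)\le N^2$, and the Cauchy--Schwarz inequality gives
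$\sum_a\max\{m_a-1,0\}\le N^{3/2}$.
Thus, $|\mathcal{K}|\le N+\sum_a m_a\le 2N+N^{3/2}$.
The last statement follows from this and Theorem~\ref{theorem:semilattice}(i).
\end{proof}

We next show that the exponent $3/2$ cannot be lowered, even if arbitrary ties are allowed on both sides.
For a prime power $r$, let $L_r$ be the lattice of a projective plane of order $r$.
It consists of $0$, the $r^2+r+1$ points, the $r^2+r+1$ lines, and a greatest element.
Each line contains $r+1\ge3$ points.

\begin{theorem}\label{theorem:lower}
Every instance realizing $L_r$ satisfies $|D|\ge r(r^2+r+1)$ and $\kappa\ge r^2/2$.
That is, $|D|=\Omega(N^{3/2})$ and $\kappa=\Omega(N)$ for $N=|L_r|$.
\end{theorem}
\begin{proof}
Let $\rho_u\in\mathcal{R}$ be the vector corresponding to $u\in L_r$.
By Theorem~\ref{theorem:semilattice}(i),
\begin{equation}\label{eq:meet}
\rho_{u\wedge u'}=\min\{\rho_u,\rho_{u'}\}.
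\end{equation}
A \emph{flag} is a pair $(a,\ell)$ of a point $a$ and a line $\ell$ through $a$.
We say that a doctor $d$ \emph{serves} this flag if $\rho_0(d)<\rho_a(d)<\rho_\ell(d)$.

\begin{claim}\label{claim:one}
Assume that $d$ serves $(a,\ell)$. If $u\not\ge a$, then $\rho_u(d)=\rho_0(d)$.
If $u\ge a$ and $u\not\ge\ell$, then $\rho_u(d)=\rho_a(d)$.
In particular, $d$ serves no other flag.
\end{claim}
\begin{proof}
In the first case, $u\wedge a=0$. In the second case, $u\wedge\ell=a$.
Both equalities now follow from \eqref{eq:meet}.
The first excludes the flags with another point, and the second excludes those with the point $a$ and another line.
\end{proof}

\begin{claim}\label{claim:two}
Let $a,b$ be distinct points on a line $\ell$. Then some doctor is stuck at
$\max\{\rho_a,\rho_b\}$ and serves $(a,\ell)$ or $(b,\ell)$.
\end{claim}
\begin{proof}
Put $\rho:=\max\{\rho_a,\rho_b\}$, and note that $\rho\le\rho_\ell$.
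Assume that $\rho$ is attainable. Then $\rho\in\mathcal{R}$ by Lemma~\ref{lemma:vectors} and (Q3).
Since $a\vee b=\ell$, we get $\rho=\rho_\ell$.
For a third point $a'$ on $\ell$, \eqref{eq:meet} then gives
\[
\rho_{a'}=\min\{\rho_{a'},\rho\}=\max\{\rho_{a'\wedge a},\rho_{a'\wedge b}\}=\rho_0,
\]
which is impossible. Hence some doctor $d$ is stuck at $\rho$.
Since $d$ is not stuck at $\rho_\ell$, (Q2) implies $\rho(d)<\rho_\ell(d)$.

Assume that $\rho(d)=\rho_0(d)$.
Then $Q_d(\rho_a)$ and $Q_d(\rho_b)$ are non-empty subsets of $Q_d(\rho_0)$ by (Q2).
Since no two distinct minimum repairs are equivalent, $Q_d(\rho_0)$ consists of a single edge $e$.
Thus, $e\in Q(\rho_a)\cap Q(\rho_b)$. As $A(\rho)=A(\rho_a)\cup A(\rho_b)$, we get $e\in Q(\rho)$,
although $d$ is stuck. Therefore $\rho_0(d)<\rho(d)<\rho_\ell(d)$, and the claim follows.
\end{proof}

By Claim~\ref{claim:two}, at least $r$ of the $r+1$ flags on each line are served.
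By Claim~\ref{claim:one}, this requires $r(r^2+r+1)$ doctors.

To bound $\kappa$, fix distinct lines $\ell_1,\ell_2$.
There are $r^2$ pairs $(a,b)$ such that $a$ is a point on $\ell_1$ but not on $\ell_2$, and $b$ is a
point on $\ell_2$ but not on $\ell_1$.
The lines $a\vee b$ are distinct from each other and from $\ell_1,\ell_2$.
So the doctors given by Claim~\ref{claim:two} for these pairs are distinct.
Let $d$ be the doctor for $(a,b)$, and assume by symmetry that $d$ serves $(a,a\vee b)$.
By Claim~\ref{claim:one}, $\rho_{\ell_1}(d)=\rho_a(d)$ and $\rho_{\ell_2}(d)=\rho_0(d)=\rho_b(d)$.
Since $d$ is stuck at $\max\{\rho_a,\rho_b\}$, (Q2) shows that $d$ is stuck at
$\max\{\rho_{\ell_1},\rho_{\ell_2}\}$.
Theorem~\ref{theorem:semilattice}(iii) now gives $r^2\le2\kappa$.
\end{proof}

The proof uses the requirement that distinct minimum repairs are inequivalent.
We do not claim these lower bounds for instances in which only the poset of equivalence
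classes is isomorphic to $L_r$.

\subsection{Proof of Lemma~\ref{lemma:system}}
\label{section:proof}

Let $\pi(i,s)$ be the place containing $(i,s)$.
Let $T(i,s)$ be the list, in a fixed order, of the hospitals $\pi(j,t)^1$ such that $s$ is the least
value for which $(i,s)\to(j,t)$ is a rule.

For each $i\in I\cup\{\ast\}$, where $\ast$ is a new symbol, we introduce two doctors
$d_i^1,d_i^2$, called \emph{twins}.
For $i\in I$, their strict preference lists, from best to worst, are
\begin{align*}
d_i^1&\colon\ T(i,0),\ \pi(i,0)^1,\ \pi(i,0)^2,\ \dots,\ T(i,r_i),\ \pi(i,r_i)^1,\ \pi(i,r_i)^2,\\
d_i^2&\colon\ T(i,0),\ \pi(i,0)^2,\ \pi(i,0)^1,\ \dots,\ T(i,r_i),\ \pi(i,r_i)^2,\ \pi(i,r_i)^1.
\end{align*}
By the conditions on rules and places, no hospital occurs twice in a list.
The doctors $d_\ast^1,d_\ast^2$ list all the hospitals in the same strict order.

Twins have the same neighbors, and every hospital ties each pair of twins adjacent to it.
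A hospital $h\in\{P^1,P^2\}$ ranks these ties in three groups, using a fixed strict order within each group.
First come the variables $i$ such that $h$ occurs in some $T(i,s)$.
Next come the variables having a position in $P$. The symbol $\ast$ comes last.
This instance is paired, and its lists can be written down in logarithmic space.

For an assignment $z$ of values, define
\[
\mu_z:=\{(d_i^\varepsilon,\pi(i,z_i)^\varepsilon)\mid i\in I,\ \varepsilon\in\{1,2\}\}.
\]

\begin{lemma}\label{lemma:twins}
Every repair $(X,\mu)$ satisfies $X=H\setminus H[\mu]$ and $|\mu|\le2|I|$.
If $|\mu|=2|I|$, then $\mu=\mu_z$ for some assignment $z$.
\end{lemma}
\begin{proof}
Assume that a doctor $d$ is matched to $h$, and let $d'$ be her twin.
Since $h$ ties them and $(d',h)$ does not block $\mu$, $d'$ is matched to a hospital $h'$ that
she strictly prefers to $h$. By the same argument, $d$ strictly prefers $h$ to $h'$.
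Thus, the twins disagree about $h$ and $h'$.

It follows that $d_\ast^1,d_\ast^2$ are unmatched. It also follows that, for each $i\in I$, either
both $d_i^1,d_i^2$ are unmatched, or they are matched to $\pi(i,s)^1,\pi(i,s)^2$, respectively, for some $s$.
Finally, since $d_\ast^1$ is unmatched, $\Gamma(\rho_\mu)=H$.
So Lemma~\ref{lemma:repair} gives $X=H\setminus H[\mu]$.
\end{proof}

\begin{lemma}\label{lemma:solution}
The pair $(H\setminus H[\mu_z],\mu_z)$ is a repair if and only if $z$ is a solution.
\end{lemma}
\begin{proof}
The set $\mu_z$ is a matching if and only if (S2) holds. Assume (S2).
We examine the edges outside $\mu_z$ at a matched hospital $h=\pi(j,z_j)^\varepsilon$.

The twin of $d_j^\varepsilon$ strictly prefers her own partner to $h$.
If another variable $i$ has a position in $\pi(j,z_j)$, then this position is $(i,r_i)$, and
$z_i<r_i$ by (S2). So both twins of $i$ strictly prefer their partners to $h$.
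The hospital $h$ strictly prefers $d_j^\varepsilon$ to $d_\ast^1,d_\ast^2$.
None of these doctors forms a blocking edge with $h$.

The remaining neighbors of $h$ are the twins of the variables $i$ such that $h$ occurs in some $T(i,s)$.
The hospital $h$ prefers them to $d_j^\varepsilon$, and they prefer $h$ to their partners exactly when $z_i\ge s$.
Hence some matched hospital has a blocking edge exactly when (S1) fails.
\end{proof}

Lemmas~\ref{lemma:twins} and \ref{lemma:solution} give (R1), and they give the bijection in (R2).
This bijection is an isomorphism, because the twins of $i$ weakly prefer $\mu_z$ to $\mu_{z'}$
exactly when $z_i\le z_i'$. This proves Lemma~\ref{lemma:system}.

\section{Realizing Families of Deletion Sets}
\label{section:family}

In this section, we forget the matchings and characterize the families of minimum deletion sets.

\begin{theorem}\label{theorem:family}
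Let $\mathcal{B}$ be a non-empty family of $k$-element subsets of a finite set $U$.
Then there is a paired instance with $H\supseteq U$ whose minimum deletion sets are exactly
the members of $\mathcal{B}$.
\end{theorem}
\begin{proof}
Write $\mathcal{B}=\{B_1,\dots,B_t\}$, and put $m:=\max\{(k+2)t,|U|\}$.
Let $H:=\{0,1,\dots,m+k-1\}$, and regard $U$ as a subset of $H$.
For $i\in[t]$, let $h_{i,0}<\dots<h_{i,m-1}$ be the elements of $H\setminus B_i$.
Notice that $s\le h_{i,s}\le s+k$. Define a bijection $g_i\colon\mathbb{Z}_m\to H\setminus B_i$ by
\[
g_i(j):=h_{i,\,(j+(k+2)i)\bmod m}.
\]
For each $j\in\mathbb{Z}_m$, we introduce a doctor $d_j$ with the strict list
\[
d_j\colon\ g_1(j),\ g_1(j+1),\ g_2(j),\ g_2(j+1),\ \dots,\ g_t(j),\ g_t(j+1).
\]
We call $g_i(j),g_i(j+1)$ the $i$th \emph{block} of this list. These two hospitals are distinct.
Modulo $m$, both lie in $j+(k+2)i+\{0,1,\dots,k+1\}$, and these ranges are disjoint for distinct $i$.
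So no hospital is repeated.
Two further doctors list all the hospitals in the same strict order.

For each $i$ with $h\notin B_i$, the hospital $h$ has the tie $\{d_{j-1},d_j\}$, where $h=g_i(j)$.
It prefers ties with larger $i$, and its last tie consists of the two further doctors.
As in the proof of Lemma~\ref{lemma:twins}, these two doctors are unmatched in every repair $(X,\mu)$.
Hence $X=H\setminus H[\mu]$ and $|X|=m+k-|\mu|\ge k$.

Define $\mu_i:=\{(d_j,g_i(j))\mid j\in\mathbb{Z}_m\}$.
Every edge in $A(\rho_{\mu_i})\setminus\mu_i$ belongs to an earlier block or to one of the two further doctors.
Thus, $\mu_i\subseteq Q(\rho_{\mu_i})$, and $(B_i,\mu_i)$ is a repair.
So $\kappa=k$, and every $B_i$ is a minimum deletion set.

Conversely, let $(X,\mu)$ be a minimum repair. Then every $d_j$ is matched.
Let $i$ be the least integer such that some doctor is matched within her $i$th block.
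Then $\mu_i\subseteq A(\rho_\mu)$.
No doctor $d_j$ is matched to $g_i(j+1)$, because the tied edge $(d_{j+1},g_i(j+1))$ would block $\mu$.
Hence some $d_j$ is matched to $g_i(j)$.
Since the tied edge $(d_{j-1},g_i(j))$ does not block $\mu$, the doctor $d_{j-1}$ strictly prefers her
partner to $g_i(j)$. By the choice of $i$, this partner is $g_i(j-1)$.
Repeating this argument around $\mathbb{Z}_m$, we get $\mu=\mu_i$ and $X=B_i$.
\end{proof}

\section{Keeping Hospitals and Listing Deletion Sets}
\label{section:algorithm}

We now turn to Problems~A, B, and C.
Algorithm~\ref{alg:keep} solves Problem~B. It guesses the partners of the hospitals in $Z$, and then
runs a proposal procedure in the manner of \cite{Irving94,Manlove99,Kamiyama24}.

\begin{algorithm}[h]
\ForEach{matching $\nu$ in $G$ with $H[\nu]\subseteq Z$}
{
  Put $F:=\nu\cup\{(d,h)\in E\mid d\notin D[\nu],\ h\notin Y\cup Z\}$.\\
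  Put $\rho(d):=\rk_d(\nu(d))$ for $d\in D[\nu]$, and $\rho(d):=0$ for the other doctors.\\
  \While{some $d\in\Delta(\rho)$ satisfies $Q_d(\rho)\cap F=\emptyset$}
  {Increase $\rho(d)$ by one.}
  Form $\mu$ by choosing one edge in $Q_d(\rho)\cap F$ for each $d\in\Delta(\rho)$.\\
  Put $X:=Y\cup(\Gamma(\rho)\setminus H[\mu])$.\\
  If $X\cap Z=\emptyset$ and $|X|\le q$, then return $X$.
}
Return ``no''.
\caption{Algorithm for Problem~B}
\label{alg:keep}
\end{algorithm}

\begin{lemma}\label{lemma:keep}
Algorithm~\ref{alg:keep} solves Problem~B in time $n^{|Z|+O(1)}$, and it returns a required set if there is one.
\end{lemma}
\begin{proof}
There are at most $(|D|+1)^{|Z|}$ choices of $\nu$, and for each of them $\rho$ is increased at most $|E|$ times.
Each computed pair $(X,\mu)$ is a repair by (Q1) and Lemma~\ref{lemma:repair}.
So any returned set has the required properties.

Let $(X',\sigma)$ be a repair with $|X'|\le q$ and $Y\subseteq X'\subseteq H\setminus Z$.
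Consider the iteration in which $\nu$ is the set of edges of $\sigma$ incident to $Z$.
Then $\sigma\subseteq F$, and $\rho\le\rho_\sigma$ holds initially.
If $\rho\le\rho_\sigma$ and a doctor $d\in\Delta(\rho)$ has $\rho(d)=\rho_\sigma(d)$, then
$\sigma(d)\in Q_d(\rho)\cap F$ by (Q2), so $\rho(d)$ is not increased.
Hence $\rho\le\rho_\sigma$ holds throughout.
In particular, the ranks of the doctors in $D[\nu]$ never change, and $\nu\subseteq\mu$.
By Lemma~\ref{lemma:repair}, the hospitals in $Z\setminus H[\nu]$ lie outside
$\Gamma(\rho_\sigma)\supseteq\Gamma(\rho)$. Thus, $X\cap Z=\emptyset$. Finally, (Q3) and Lemma~\ref{lemma:repair} give
\[
|X|=|Y\cup\Gamma(\rho)|-|\Delta(\rho)|
\le|Y\cup\Gamma(\rho_\sigma)|-|\Delta(\rho_\sigma)|\le|X'|\le q.\qedhere
\]
\end{proof}

The next theorem shows that the dependence of the exponent on $|Z|$ cannot be removed unless
${\rm FPT}={\rm W[P]}$.

\begin{theorem}\label{theorem:hardness}
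The following statements hold even for paired instances.
\begin{description}
\item[(i)] Problem~A is P-complete under logarithmic-space reductions.
\item[(ii)] Problem~B is NP-complete, and it is W[P]-complete with parameter $|Z|$,
even if $Y=\emptyset$ and $q=\kappa$.
\end{description}
\end{theorem}
\begin{proof}
Problem~A is in P by \cite{Kamiyama24}.
Problem~B is in NP and in W[P], because $\nu$ in Algorithm~\ref{alg:keep} can be guessed with
$O(|Z|\log n)$ bits and the rest takes polynomial time.

(i) The satisfiability of Horn formulas is P-complete~\cite{JL76}.
Let $\Phi$ be a Horn formula without an empty clause. We define a system $\Sigma_\Phi$.
Each Boolean variable becomes a variable with the values $0,1$.
A clause $C=\neg x_0\vee\dots\vee\neg x_{t-1}\vee y$ becomes a variable with the values $0,\dots,t$ and the rules
\[
(x_s,1)\to(C,s)\quad(0\le s<t),\qquad (C,t)\to(y,0).
\]
If $C$ has no positive literal, then we omit the value $t$ and the last rule.
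An assignment is a solution exactly when the value of each clause points to a true literal of that clause.
By (R1), $\Phi$ is satisfiable if and only if $\kappa\le|H|-2|I|$.

(ii) We reduce from {\sc Weighted Circuit Satisfiability}, which asks whether a Boolean circuit
with $m$ inputs accepts an input with exactly $p$ ones.
It is NP-complete, and it is W[P]-complete with parameter $p$ (see \cite{FG06}).
We may assume that $m\ge2$ and $1\le p\le m$. Put $b:=\lceil\log_2m\rceil$.
In polynomial time, we build a circuit $\mathcal{C}$ of two-input NAND gates, without constants, whose
input consists of $p$ blocks of $b$ bits.
It accepts exactly when the blocks encode $p$ distinct elements of $[m]$ and the given circuit accepts the
characteristic vector of these elements.

We define a Horn formula $\Phi$ with two variables $w_0,w_1$ for each wire $w$ of $\mathcal{C}$, and a
\emph{selector} $x_{i,u}$ for each $i\in[p]$ and $u\in\{0,1\}^b$. Its clauses are the following.
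\begin{itemize}
\item $\neg x_{i,u}\vee w_{u_j}$, where $w$ is the $j$th input wire of the $i$th block.
\item $\neg w'_\alpha\vee\neg w''_\beta\vee w_{1-\alpha\beta}$ for each gate with inputs $w',w''$ and
output $w$, and all $\alpha,\beta\in\{0,1\}$.
\item $\neg o_0$, where $o$ is the output wire.
\end{itemize}
Assume that a model of $\Phi$ has exactly one true selector for each block.
These selectors specify an input of $\mathcal{C}$.
By induction, $w_\alpha$ is true whenever the wire $w$ carries the value $\alpha$ on this input.
So $\mathcal{C}$ accepts it.
Conversely, an accepted input gives such a model: we make true exactly the selectors and the wire variables
that agree with this input.

In $\Sigma_\Phi$, merge the positions $(x_{i,u},1)$, $u\in\{0,1\}^b$, into one place $P_i$ for each $i\in[p]$.
This is allowed, since these positions are last positions and are not targets.
Condition (S2) now says that each block has at most one true selector.
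The system has a solution, since the all-false assignment satisfies $\Phi$.
Apply Lemma~\ref{lemma:system}, and put $Y:=\emptyset$, $Z:=\{P_1^1,\dots,P_p^1\}$, and $q:=|H|-2|I|=\kappa$.
By (R2), some minimum deletion set avoids $Z$ if and only if some model of $\Phi$ has exactly one true selector
for each block. Since $|Z|=p$, this proves (ii).
\end{proof}

For comparison, the stable marriage problem with strict preferences is complete for the class CC of comparator
circuits~\cite{CFL14}, which is contained in P.

Two standard approaches to Problem~C fail.
By Theorem~\ref{theorem:family}, the minimum deletion sets need not be connected by exchanges of
any bounded size.
By Theorem~\ref{theorem:hardness}, backtracking over the hospitals meets an NP-complete extension problem.
However, it suffices to solve this problem with a logarithmic number of constraints.
The proof uses the halving argument from learning theory~\cite{Littlestone88,Hegedus95}.

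\begin{theorem}\label{theorem:listing}
Given a family $\mathcal{L}$ of $t$ sets in $\mathcal{F}_H$ of size at most $q$, one can find another
such set, or conclude that there is none, in time $n^{O(\log(t+2))}$.
Thus, Problem~C can be solved in incremental quasi-polynomial time.
For $q=\kappa$, this lists the minimum deletion sets.
\end{theorem}
\begin{proof}
Call $X$ \emph{new} if $X\in\mathcal{F}_H\setminus\mathcal{L}$ and $|X|\le q$.
We say that $X$ \emph{fits} $(Y,Z)$ if $Y\subseteq X\subseteq H\setminus Z$.
The following recursive procedure is started with $(Y,Z)=(\emptyset,\emptyset)$, and it stops as soon as
it finds a new set.

Let $\mathcal{L}'$ be the family of members of $\mathcal{L}$ that fit $(Y,Z)$.
If $\mathcal{L}'=\emptyset$, then we run Algorithm~\ref{alg:keep} with $Y,Z,q$. Any set that it returns is new.
Otherwise, let $M$ be the set of hospitals belonging to more than half of the members of $\mathcal{L}'$.
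Notice that $M$ fits $(Y,Z)$. We test whether $M$ is new by the algorithm of \cite{Irving94,Manlove99}.
Then we recurse on $(Y,Z\cup\{h\})$ for each $h\in M\setminus Y$, and on $(Y\cup\{h\},Z)$ for each
$h\in H\setminus(M\cup Z)$.

Each recursive call at least halves $|\mathcal{L}'|$.
So the depth is at most $\log_2(t+1)+1$, and the same bound holds for $|Z|$ in every call.
Each call makes at most $n$ recursive calls, so Lemma~\ref{lemma:keep} gives the running time.

Assume that a new set $X$ fits $(Y,Z)$.
If $\mathcal{L}'=\emptyset$, then Algorithm~\ref{alg:keep} finds a new set.
Otherwise, either $X=M$, or $X$ and $M$ differ at a hospital outside $Y\cup Z$.
In the latter case, $X$ fits the arguments of one of the recursive calls.
By induction on $|\mathcal{L}'|$, the procedure finds a new set whenever one exists.
\end{proof}

We do not know whether the minimum deletion sets can be listed in time polynomial in $n$ and their number.

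\end{document}
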